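# HOW FLAME LEAVES A LOCAL MINIMUM: A LOG-SQUARED ESCAPE LAW FOR DELAYED LOW-RANK SECOND MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The FLAME optimizer divides a randomly projected gradient by the second-moment estimate of the previous step. Its iterates are therefore random even when gradients are exact. We ask how long this randomness takes to carry the weights out of the basin of a local minimum. For a vanishing learning rate $\alpha$ and a negligible stabilizer $\epsilon$, the escape time is $\exp\big((\Phi+o(1))\log^2(1/\alpha)/\log(1/\beta_2))\big)$ with an explicit constant $\Phi$. This constant does not depend on the barrier, the curvature, or whether the projection is Gaussian or orthogonal. Under gradient noise of fixed size, $\Phi=1$. Reducing the noise makes escape *faster*, through a sequence of phase transitions. With exact gradients on a row-separable objective, $\Phi=1/r$, where $r$ is the projection rank. The cause is a cascade in which several depleted second moments amplify one another. With exact gradients, removing the one-step delay raises the escape time to at least $\exp(\alpha^{-2+o(1)})$.

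## 1 INTRODUCTION

Low-rank gradient projection saves memory by keeping optimizer states in a small subspace (Zhao et al., 2024; Hao et al., 2024; He et al., 2025). FLAME (Anonymous, 2027) is a particularly lean method of this kind. It draws a new rank-$r$ projector at every step, stores no momentum, and normalizes by the previous second moment, as in ADOPT (Taniguchi et al., 2024). Its authors show that the mean of this state tracks the squared row norms of past gradients, and they prove an $O(T^{-1/2})$ stationarity bound. Discussing an ablation, they also conjecture that the variability of Gaussian projectors helps the optimizer explore.

This raises a basic question: **does FLAME's projection noise take it out of a local minimum, and if so, how?** The usual picture of noise pushing the iterate gradually uphill does not apply. With exact gradients, every realization of the update is a descent direction, so the loss can increase only through overshooting.

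We answer the question by studying the lower tail of the second-moment state. A row of the state has $r$ entries, all estimating the same quantity, and each can become too small on its own. A depleted entry causes a long step, which creates a large gradient. Because of the delay, a second depleted entry amplifies that gradient before registering it. The amplification factors multiply, and several moderate depletions can be far more likely than one extreme depletion. Gradient noise weakens every link of this chain.

We make three contributions:

1. We determine the sharp logarithmic asymptotics of the escape time for the discrete-time algorithm, including its initialization and bias correction. The time is quasi-polynomial in $1/\alpha$.
2. We find the exact dependence on rank and noise. The dominant cascade grows from one step to $r$ steps as the noise decreases.
3. With exact gradients, we show that using the current second moment, clipping the update, or enlarging $\epsilon$ removes the phenomenon.

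## 2 RELATED WORK

**Escape from Local Minima.** Small diffusive perturbations give exponential exit times determined by a barrier (Freidlin & Wentzell, 2012), and related large-deviation results hold for SGD (Azizian et al., 2024). Power-law jumps give polynomial exit times (Imkeller & Pavlyukevich, 2006). With lighter or truncated jumps, several jumps may cooperate (Imkeller et al., 2009; Wang et al., 2022). Our minimization over the number of steps is in the spirit of these last two works. There the jump law is prescribed and the jumps add. Here the optimizer creates the jumps from bounded or absent gradient noise, and their sizes multiply.

For Adam, Zhou et al. (2020) and Xie et al. (2022) study escape through continuous-time models, and a recent preprint (arXiv:2612.09576) treats stochastic AdamW. We know of no earlier sharp escape law for a delayed normalizer.

**Small Second Moments.** Delayed normalization appears in AdaShift (Zhou et al., 2019) and in ADOPT, whose authors add clipping to guard against near-zero estimates. Bai et al. (2025) attribute loss spikes in Adam to a second moment that lags behind the gradient, and Fong & Yang (2026) analyze Adam's feedback at the edge of stability.

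The closest probabilistic results concern geometrically weighted sums of i.i.d. positive variables, whose small deviations have log-squared asymptotics (Borovkov & Ruzankin, 2008; Rozovsky, 2015). They describe one second-moment entry with independent inputs, which corresponds to the term $k=1$ in our formula. In FLAME the inputs depend on the state through the iterate. We show that this feedback changes the exponent by a factor as large as $r$.

## 3 ANALYSIS OF ESCAPE TIMES

### 3.1 Preliminaries

**FLAME.** Let $X_t\in\mathbb R^{m\times n}$ be the weight, $G_t$ the stochastic gradient, and $\Omega_t\in\mathbb R^{n\times r}$ the projector. Starting from $V_0=0$, FLAME computes

$$U_t=G_t\Omega_t,\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)U_t^{\odot2},\qquad \hat V_t=V_t/(1-\beta_2^t).$$

It sets $X_2=X_1$ and, for $t\ge2$,

$$X_{t+1}=X_t-\alpha\,\frac{U_t}{\sqrt{\hat V_{t-1}+\epsilon}}\;\Omega_t^\top, \tag{1}$$

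with entrywise division. We fix $\beta_2\in(0,1)$ and let $\alpha\to0$. All norms are Euclidean or Frobenius.

**Assumption 1** *The objective $f$ has an $L$-Lipschitz gradient. The basin $\mathcal B$ is a bounded open set containing $0$, and $0$ is the only critical point in its closure. Near $0$, $f$ is $C^2$ with positive definite Hessian. The initial point $X_1\in\mathcal B\setminus\{0\}$ satisfies $f(X_1)<f_\partial:=\min_{\partial\mathcal B}f$.*

**Assumption 2** *We have $n\ge5r+3$ and $G_t=\nabla f(X_t)+\sigma\Xi_t$. Given the past, $\Omega_t$ and $\Xi_t$ are independent and satisfy:*

(i) ***Projection.*** *$\Omega_t$ has i.i.d. $\mathcal N(0,1/r)$ entries, or it is $\sqrt{n/r}$ times a uniformly random matrix with orthonormal columns.*

(ii) ***Noise.*** *$\Xi_t$ has mean zero, norm at most $1$, and a density bounded by a fixed constant. Either $\sigma=\alpha^{1-d}$ for a fixed $d\in(0,1]$, or $\sigma=0$, in which case we put $d=0$.*

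Thus $d=1$ means noise of fixed size and $d=0$ means exact gradients. The escape time is

$$T_\alpha=\min\{t:X_t\notin\mathcal B\}.$$

### 3.2 How Long Does FLAME Stay in a Basin?

Define

$$\Phi_r(d)=\min_{k\in\{1,\dots,r\}}\frac{(1+(k-1)d)^2}{k}.$$

The following is our main result. Appendix A contains all proofs.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $0\le\epsilon\le\alpha^5$.*

(a) *If $d\ge1/(r+1)$, or if $m=1$, then*

$$\frac{\log T_\alpha}{\log^2(1/\alpha)}\longrightarrow\frac{\Phi_r(d)}{\log(1/\beta_2)}\qquad\text{in probability.}$$

(b) *If $m>1$ and $0<d<1/(r+1)$, then with probability tending to one, this ratio lies between $(4rd^2-o(1))/\log(1/\beta_2)$ and $(\Phi_r(d)+o(1))/\log(1/\beta_2)$.*

The theorem allows arbitrary coupling between rows. When the rows decouple, as in multi-output regression, the sharp law holds at every noise level.

**Corollary 4** *Suppose that $f$ is a sum of functions of single rows, that $\mathcal B$ is a product of row basins, and that each row satisfies Assumption 1. Under Assumption 2 and $\epsilon\le\alpha^5$, the limit in Theorem 3(a) holds for all $d\in[0,1]$. In particular, exact gradients give*

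$$T_\alpha=\exp\left((1+o(1))\,\frac{\log^2(1/\alpha)}{r\log(1/\beta_2)}\right)\qquad\text{in probability.}$$

So projection noise alone does take FLAME out of a basin, in less time than any stretched exponential of $1/\alpha$. At leading order it makes no distinction between shallow and deep basins, and the law applies even to a global minimum. This is consistent with the convergence theorem of Anonymous (2027), which keeps $\epsilon$ fixed as $\alpha\to0$.

### 3.3 Why Does Less Noise Mean Earlier Escape?

We first explain the formula informally. Write $W=\log(1/\alpha)$, $D=dW$ and $b=\frac12\log(1/\beta_2)$. Near the minimizer, the entries of $\sqrt{V_t}$ have size about $\alpha e^D$, and they shrink by at most a factor $e^{-b}$ per step.

To deplete an entry by a factor $e^{-y}$, its projected gradients must have relative sizes $e^{-b},e^{-2b},\dots,e^{-y}$. This has probability about $e^{-y^2/(2b)}$. The depleted entry then multiplies the size of the gradient by $e^{y-D}$, so the noise takes away a factor $e^D$ each time an entry is used.

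A cascade of $k$ entries must bridge the gap from $\alpha e^D$ to $1$, which requires $\sum_i(y_i-D)=W-D$. The smallest possible value of $\sum_iy_i^2$ is then $(W+(k-1)D)^2/k$. The optimal length changes from $k$ to $k+1$ at

$$d=\frac1{1+\sqrt{k(k+1)}},\qquad k=1,\dots,r-1.$$

Table 1: The escape constant at several noise levels, for $r\ge3$. The last column assumes row separability.

| Noise $\sigma$ | $1$ | $\alpha^{2/3}$ | $\alpha^{3/4}$ | $\alpha^{r/(r+1)}$ | $0$ |
|---|---|---|---|---|---|
| Optimal $k$ | $1$ | $2$ | $3$ | $r$ | $r$ |
| $\Phi_r$ | $1$ | $8/9$ | $3/4$ | $4r/(r+1)^2$ | $1/r$ |

The main work is to exclude cheaper routes. A trajectory could reuse an entry, pass a disturbance between rows, or deplete every entry at once by staying very close to the minimizer. Lemmas 7–9 bound the cost of all such routes.

### 3.4 Which Design Choice Is Responsible?

Theorem 3 gives the same constant for Gaussian and orthogonal projectors. The next result shows that the unclipped delay and the small stabilizer are both needed.

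**Proposition 5** *Let Assumptions 1 and 2 hold with $m=1$ and $\sigma=0$.*

(a) *Replace $\hat V_{t-1}$ by $\hat V_t$ in (1), or clip the entries of the fraction at a fixed level. For $\epsilon\in[0,1]$ and every $\gamma<2$, we have $\mathbb P(T_\alpha>\exp(\alpha^{-\gamma}))\to1$.*

(b) *Keep (1), and suppose $\sqrt\epsilon/\alpha\to\infty$. With orthogonal projectors, $T_\alpha=\infty$ for small $\alpha$. With Gaussian projectors, $\mathbb P(T_\alpha>\exp(c\sqrt\epsilon/\alpha))\to1$ for some $c>0$.*

## 4 CONCLUSION

FLAME leaves a basin through rare long steps produced by its own second-moment state. The $r$ entries of a row are redundant in expectation, yet with exact gradients they divide the logarithm of the escape time by $r$.

The results concern a single weight matrix and are asymptotic. Their error terms depend on $r$, $n$ and $\beta_2$, so they do not predict spike frequencies in a particular training run. For coupled rows, we have not determined the sharp constant when $0<d<1/(r+1)$, and we make no claim when $\sigma=0$.

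## A PROOFS

Throughout, $\alpha$ is sufficiently small. The positive constants $c,C$ may change between occurrences and do not depend on $\alpha$, $\epsilon$ or time. The $\sigma$-field $\mathcal F_t$ contains the randomness through step $t$, and sums over time include only indices $\ge1$.

Assumption 1 gives $f(0)\le f(X_1)$ and, for some $\mu>0$,

$$\mu\|X\|\le\|\nabla f(X)\|\le L\|X\|\ \text{ on }\mathcal B,\qquad\langle\nabla f(X),X\rangle\ge\mu\|X\|^2\ \text{ near }0. \tag{2}$$

### A.1 Proof of Theorem 3

#### A.1.1 Definitions

Put $\beta=\beta_2$ and

$$W=\log\tfrac1\alpha,\quad D=dW,\quad b=\tfrac12\log\tfrac1\beta,\quad K=\lceil W^{3/2}\rceil,\quad\bar\sigma=\alpha e^D=\max(\sigma,\alpha).$$

Let $\varphi=\Phi_r(d)$ if $m=1$, and $\varphi=\min\{\Phi_r(d),4rd^2\}$ if $m>1$. For $m>1$,

$$\frac{(1+(k-1)d)^2}{k}=\Big(\frac{1-d}{\sqrt k}+d\sqrt k\Big)^2\ge\varphi\qquad\text{for every integer }k\ge1. \tag{3}$$

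Indeed, if $d\ge1/(r+1)$, the expression is increasing for $k\ge r$ and is at most $4rd^2$ at $k=r$. In that case $\varphi=\Phi_r(d)$. If $d<1/(r+1)$, it is always at least $4d(1-d)\ge4rd^2$, and $\varphi=4rd^2$. It therefore suffices to place $2bW^{-2}\log T_\alpha$ between $\varphi-o(1)$ and $\Phi_r(d)+o(1)$.

Write $g_t=\nabla f(X_t)$, with rows $g_{t,a}$, and $\Delta_t=X_{t+1}-X_t$. A *cell* $e=(a,j)$ is an entry of the second-moment state. Define

$$v_{t,e}=V_{t,e}+\epsilon,\qquad\eta_{t,e}=\frac{\alpha}{\sqrt{\hat V_{t-1,e}+\epsilon}},$$

$$\ell_{t,e}=\log\frac{\sqrt{v_{t,e}}}\alpha,\qquad h_{t,a}=\log\frac{\|g_{t,a}\|+\bar\sigma}\alpha\ge D,\qquad w_t=\max_{e=(a,j)}(h_{t,a}-\ell_{t-1,e}).$$

Both $\eta_t$ and $w_t$ are $\mathcal F_{t-1}$-measurable and are used only for $t\ge2$. The recursions give

$$\ell_{t,e}\ge\ell_{t-1,e}-b,\qquad\ell_{t,e}\ge\log\frac{|U_{t,e}|}\alpha-C,\qquad c\le\eta_{t,e}\exp(\ell_{t-1,e})\le1. \tag{4}$$

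Suppose that $t<T_\alpha$ and $\|\Omega_u\|\le W^2$ for all $u\le t$. Then $|U_{u,e}|\le W^2\alpha\exp(h_{u,a})$, so

$$v_{t,e}\le CW^4,\qquad\eta_{t,e}|U_{t,e}|+\|\Delta_t\|\le W^C\alpha\exp(w_t). \tag{5}$$

Moreover, the cell $e=(a,j)$ that maximizes $\eta_{t,e}|U_{t,e}|$ satisfies

$$\min\{h_{t,a},\ell_{t,e}\}-\ell_{t-1,e}\ge\log(\|\Delta_t\|/\alpha)-C\log W. \tag{6}$$

Finally, we define the *cost* $c_t$ of step $t$. For $m=1$, let

$$c_t=\sum_{j=1}^r(h_t-\ell_{t,j})_+.$$

For $m>1$, let

$$c_t=\max_{e,S}\Big[(h_{t,a}-\ell_{t,e})_++\sum_{e'\in S}(D-\ell_{t,e'})_+\Big],$$

where $e=(a,j)$ is a cell and $S$ is a set of at most $4r-1$ other cells. In both cases $c_t\ge h_{t,a}-\ell_{t,e}$ for every cell.

#### A.1.2 Supporting Lemmas

**Lemma 6 (Projector conditioning)** *Fix unit vectors $g,x\in\mathbb R^n$, and let $z=\Omega^\top g$. There is a function $\Theta$ of $\Omega$ that bounds each of*

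$$2+\|\Omega\|,\qquad1/\sigma_{\min}(\Omega),\qquad1/\operatorname{dist}(x,\operatorname{range}\Omega)$$

*from above and satisfies, for every $\gamma\in(0,1)$ and uniformly in $g,x$,*

$$\mathbb E\Big[\Theta^{n-r-2}\prod_j\max(1,|z_j|^{-\gamma})\Big]\le C_\gamma.$$

**Proof of Lemma 6.** Rotate so that $g$ is the first coordinate vector. Then $z^\top$ is the first row of $\Omega$. Let $B$ be the remaining block, and write $x=(x_0,y)$ with $y=\|y\|\hat y$ for a unit vector $\hat y$. Set

$$\varsigma=\sigma_{\min}([\hat y,B])\le1,\qquad\Theta=(2+\|\Omega\|)/\varsigma.$$

Clearly $\sigma_{\min}(\Omega)\ge\varsigma$. If $\|x-\Omega q\|=\delta$, then $\|y-Bq\|\le\delta$, so $\|y\|,\|q\|\le\delta/\varsigma$. Also $|x_0|\le\delta+\|z\|\|q\|$. Hence $1\le|x_0|+\|y\|\le\delta\Theta$, which proves the three bounds.

In the Gaussian case, $B$ is independent of $z$. By the negative second moment identity (Tao & Vu, 2010), $\varsigma^{-2}$ is at most the sum of the inverse squared distances from each column of $[\hat y,B]$ to the span of the others. These squared distances have laws $\chi^2_{n-r-1}/r$ and $\mathrm{Beta}(\frac{n-r-1}2,\frac r2)$. Thus $\mathbb E\varsigma^{-p}\le C_p$ for $p<n-r-1$. Using $2+\|\Omega\|\le(1+\|z\|)(2+\|B\|)$, independence, and Hölder's inequality in $B$ gives the claim.

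In the orthogonal case, $\|\Omega\|=\sqrt n$, and $z$ has density proportional to $(n/r-\|z\|^2)_+^{(n-r-2)/2}$. Moreover $B=Q(\frac nrI-zz^\top)^{1/2}$, where $Q$ is a uniform orthonormal frame independent of $z$. Therefore

$$\varsigma^2\ge\tfrac12\big(1-\|Q^\top\hat y\|^2\big)\min\{1,\,n/r-\|z\|^2\}.$$

The factor $1-\|Q^\top\hat y\|^2$ has the Beta law above. The singularity of the last factor is cancelled by the density of $z$, and each $|z_j|^{-\gamma}$ is locally integrable. □

**Lemma 7 (One-step cost)** *Let $\chi_t=\log(\|X_t\|/\alpha)$. There are adapted variables $Y_t\ge0$ with $\mathbb E[\exp(\gamma Y_t)\mid\mathcal F_{t-1}]\le C_\gamma$ for every $\gamma\in(0,1)$, such that for $t<T_\alpha$,*

$$c_t\le Y_t\quad\text{if }\sigma>0,\qquad\qquad c_t\le Y_t+r(\chi_{t+1}-\chi_t)\quad\text{if }\sigma=0,\ m=1.$$

**Proof of Lemma 7.** Put $Y_t=0$ for $t\ge T_\alpha$. For $t<T_\alpha$, condition on $\mathcal F_{t-1}$.

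Suppose $\sigma>0$, and take $Y_t=c_t$. It suffices to treat one of the finitely many sums in the definition of $c_t$. Let $a$ be its distinguished row and $S^+$ its set of cells. Apply Lemma 6 with $g=x$ equal to the direction of $g_{t,a}$, chosen arbitrarily if this row vanishes. For $e=(a,j)$ we have $\|g_{t,a}\||z_j|\le|U_{t,e}|+\sigma\|\Omega_t\|$. Thus (4) gives

$$\exp\big((h_{t,a}-\ell_{t,e})_+\big)\le C\,\Theta\,\max(1,|z_j|^{-1})\max(1,\sigma/|U_{t,e}|).$$

For any cell, (4) also gives $\exp((D-\ell_{t,e})_+)\le C\max(1,\sigma/|U_{t,e}|)$.

Given $\Omega_t$, any $q$ of the variables $U_{t,e}/\sigma$ form an affine image of $\Xi_t$ whose linear part has singular values at least $1/\Theta$. Since $\Xi_t$ has bounded support and bounded density, their joint density is at most $C\Theta^q$. Bound $\max(1,|s|^{-\gamma})$ by $1+|s|^{-\gamma}\mathbf 1_{\{|s|\le1\}}$ and expand the product to obtain

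$$\mathbb E\Big[\prod_{e\in S^+}\max(1,\sigma/|U_{t,e}|)^\gamma\,\Big|\,\Omega_t\Big]\le C_\gamma\Theta^{|S^+|}.$$

The total power of $\Theta$ is at most $2r$ when $m=1$, and at most $4r+1$ otherwise. Both are at most $n-r-2$, so Lemma 6 applies.

Now suppose $\sigma=0$ and $m=1$. Apply Lemma 6 to the directions of $g_t$ and $X_t$. We claim that

$$(h_t-\ell_{t,j})_+\le\log_+(1/|z_j|)+\log\Theta+(\chi_{t+1}-\chi_t)_++C.$$

If $\|g_t\|\ge\alpha$, which includes $t=1$, this follows from the second inequality in (4). Otherwise $h_t-\ell_{t,j}\le\log\eta_{t,j}+C$ by (4), and the claim follows from

$$\Theta^{-1}\eta_{t,j}|z_j|\,\mu\|X_t\|\le\|\Delta_t\|\le\|X_t\|+\|X_{t+1}\|.$$

Since $\Delta_t^\top$ lies in the range of $\Omega_t$, we have $\|X_{t+1}\|\ge\|X_t\|/\Theta$. In particular the iterates are almost surely nonzero, and $(\chi_{t+1}-\chi_t)_+\le\chi_{t+1}-\chi_t+\log\Theta$. We may therefore take

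$$Y_t=C+2r\log\Theta+\sum_j\log_+(1/|z_j|).\qquad\square$$

Call a time $t$ *$A$-calm* if $\sum_{u=t-3K}^{t-1}Y_u\le A$. Markov's inequality bounds the conditional probability of failure by $C_\gamma^{3K}e^{-\gamma A}$ for every $\gamma<1$. Hence, for $A=O(W^2)$,

$$\mathbb P(t\text{ is not }A\text{-calm}\mid\mathcal F_{(t-3K-1)_+})\le\exp(-A+o(W^2)). \tag{7}$$

Let $N_0=\exp(W^2/b)$. Let $\mathcal G$ be the event that $Y_1\le\sqrt W$ and that every $t\le N_0$ is $(2W^2/b)$-calm and satisfies $\|\Omega_t\|\le W^2$. By (7) and Gaussian tail bounds, $\mathbb P(\mathcal G)\to1$.

Lemmas 8–10 are deterministic statements on $\mathcal G$. They concern times $t\le N_0$ with $t<T_\alpha$.

**Lemma 8 (Window cost)** *If $t$ is $A$-calm, then $\sum_{u=t-2K}^{t-1}c_u\le A+CW$. In particular, this sum is always $O(W^2)$.*

**Proof of Lemma 8.** Only the case $\sigma=0$ needs proof. We first show that $\chi$ cannot stay below $-W$ for $K$ consecutive times. If it did, then since $\chi_1\ge-W$, there would be an $s$ with $\chi_s\ge-W$ and $\chi_u<-W$ for $s<u\le s+K$. Telescoping Lemma 7 would give $\sum_{u=s}^{s+K-1}c_u\le2W^2/b$.

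On the other hand, in the second half of this interval,

$$v_{u,j}\le CW^4\beta^{K/2}+CW^4\alpha^4+\epsilon.$$

Thus $c_u\ge W/2$ there, and the sum is at least $cKW\gg W^2$. This is a contradiction.

Since costs are nonnegative, we may extend the sum in the lemma backward by at most $K$ steps, to a time with $\chi\ge-W$. Telescoping again and using $\chi_t\le W+C$ proves the claim. □

For fixed $\lambda\in(0,1)$, put $A(\lambda)=\lambda^3\varphi W^2/(2b)$.

**Lemma 9 (Cost of a long step)** *If $t\ge2$ is $A(\lambda)$-calm, then $w_t<\lambda W$.*

**Proof of Lemma 9.** Suppose $w_t\ge\lambda W$. By Lemma 8, it suffices to show that

$$2b\sum_{u=t-2K}^{t-1}c_u\ge\lambda^2\varphi W^2-o(W^2). \tag{8}$$

The values $\ell_{t,e}$ do not enter (8), so within this proof we redefine them as $+\infty$.

*Step 1: a starting time.* There is an $s\in[t-2K,t-1]$ with $c_s\le C\sqrt W$ and $\|\Delta_s\|\le W^C\alpha$. If $t\le2K+1$, take $s=1$.

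Otherwise, some time in $[t-2K,t-K-1]$ has cost $O(\sqrt W)$. By (4), every $\ell_{t-K-1,e}$ is then at least $-CK$. By (5), the nonnegative quantities $\ell_{u,e}-\ell_{u-1,e}+b$ sum to $O(K)$ over all cells and all $u\in[t-K,t-1]$. The costs on this interval sum to $O(W^2)$. By averaging, some $s$ in it has cost $O(\sqrt W)$ and all increments $O(1)$. Inequality (6) then bounds $\|\Delta_s\|$.

*Step 2: tracing the step backward.* We construct *rungs* $(t_i,e_i,x_i)$. Start with $t_0=t$, $x_0=\lambda W$, and a cell $e_0$ attaining $w_t$. Given rung $i$, let $a_i$ be the row of $e_i$, and put

$$H_i=h_{t_i,a_i},\qquad p_i=-\ell_{t_i-1,e_i},\qquad x_{i+1}=\min(x_i,H_i).$$

Let $t_{i+1}$ be the last $u\in(s,t_i)$ with $\|\Delta_u\|\ge\alpha\exp(x_{i+1})/W^2$, and let $e_{i+1}$ be the cell given by (6) at that time. If there is no such $u$, stop, and set $I=i$ and $t_{I+1}=s$. Every rung satisfies

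$$H_i+p_i\ge x_i-C\log W,\qquad\ell_{t_i,e_i}+p_i\ge x_i-C\log W. \tag{9}$$

The steps strictly between $t_{i+1}$ and $t_i$ have total length $o(\alpha\exp(H_i))$, because $K=o(W^2)$. Smoothness therefore gives

$$h_{u,a_i}\ge H_i-1\qquad(t_{i+1}<u\le t_i). \tag{10}$$

Together with the bound on $\|\Delta_s\|$, this shows that $h_{u,a_I}\ge F:=\max(D,H_I-C\log W)$ for $s\le u\le t_I$.

Define the *gains* $\delta_i=x_i-x_{i+1}$ for $i<I$, and $\delta_I=x_I-D$. They sum to $\lambda W-D$. Call rung $i$ *active* if $i=I$ or $\delta_i>0$. An active rung $i<I$ has $H_i=x_{i+1}\ge D$, so

$$p_i\ge\delta_i-C\log W,\qquad x_i\ge D+\delta_i. \tag{11}$$

If there are at least two active rungs, then $x_I\ge D$, so all gains are nonnegative.

*Step 3: an inequality for slowly rising sequences.* Suppose $0\le y_u\le y_{u-1}+b$ for $u_1<u\le u_2$, with $y_{u_1}\ge0$ and $y_{u_2}=0$. When $y$ rises, $y_u^2-y_{u-1}^2\le2by_u$. When it falls, $y_u^2-y_{u-1}^2\le-(y_{u-1}-y_u)^2$. Summing gives

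$$2b\sum_{u_1<u<u_2}y_u\ge\sum_{u_1<u\le u_2}(y_{u-1}-y_u)_+^2-y_{u_1}^2. \tag{12}$$

For each cell $e$, consider $y_{u,e}=(D-\ell_{u,e})_+$ on $[s,t]$, with $D$ replaced by $F$ when $e=e_I$ and $u<t_I$. By (4), this sequence satisfies the hypotheses of (12). Its initial value is at most $c_s=O(\sqrt W)$.

At an active rung, both the preceding value of $y$ and the increase of $\ell$ are at least $D+\delta_i-C\log W$, by (9) and (11). Hence

$$y_{t_i-1,e_i}-y_{t_i,e_i}\ge D+\delta_i-C\log W. \tag{13}$$

*Step 4: the case $m>1$.* Select all active rungs if there are fewer than $4r$, and any $4r$ of them otherwise. The sum of $y_{u,e}$ over their cells is at most $c_u$. By (12) and (13), the left side of (8) is at least

$$\sum_{i\text{ selected}}(D+\delta_i)^2-o(W^2).$$

With $4r$ rungs, the sum is at least $4rD^2\ge\varphi W^2$. With $k<4r$ rungs, Cauchy–Schwarz and (3) bound it below by

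$$\frac{(\lambda W+(k-1)D)^2}k\ge\lambda^2\varphi W^2.$$

*Step 5: the case $m=1$.* For each cell $j$ used by an active rung, let $\bar\delta_j$ be the total gain of its active rungs. We claim that

$$2b\sum_{s<u<t}(h_u-\ell_{u,j})_+\ge(D+\bar\delta_j)^2-o(W^2). \tag{14}$$

If the cell has one active rung, this follows from (12) and (13). Otherwise, let $i'<i$ be its two smallest active indices, so that $t_i<t_{i'}$. We split the sum at $t_i$.

Apply (12) to $(-\ell_{u,j})_+$ on $[s,t_i)$, followed by a zero. The times before $t_i$ contribute at least $(p_i)_+^2-O(W)$ to the left side of (14). In particular $(p_i)_+=O(W)$, by Lemma 8.

Next, (10) gives $h_u\ge x_i-1$ for $t_i<u\le t$. Apply (12) to $(x_i-1-\ell_{u,j})_+$ on $[t_i,t_{i'})$, followed by a zero. Its first value is at most $(p_i)_++C\log W$, by (9). Its value at $t_{i'}-1$ is at least $x_i+\delta_{i'}-C\log W$, by (11). These times thus contribute at least

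$$(x_i+\delta_{i'})^2-(p_i)_+^2-o(W^2).$$

Add the two contributions. Since $x_i=D+\sum_{l\ge i}\delta_l$, we have $x_i+\delta_{i'}\ge D+\bar\delta_j$, and (14) follows. Summing (14) over the $k\le r$ cells involved and applying Cauchy–Schwarz proves (8). □

Fix a small $\theta>0$. Call $t$ a *rest time* if $\|X_t\|+\sigma$ and all the numbers $\sqrt{v_{t-1,e}}$ lie in $[\bar\sigma e^{-\theta W},\bar\sigma e^{\theta W}]$.

**Lemma 10 (Return to rest)** *Every interval of at least $\alpha^{-3}$ consecutive $A(\theta/5)$-calm times contains a rest time.*

**Proof of Lemma 10.** Put $\vartheta=\theta/5$. Write $g_t=G_t-\sigma\Xi_t$ in the smoothness inequality. Lemma 9 and (5) give

$$f(X_{t+1})\le f(X_t)-\sum_e\eta_{t,e}U_{t,e}^2+W^C\alpha\bar\sigma e^{2\vartheta W}. \tag{15}$$

Divide the interval into windows of $K$ steps. Consider a window starting at $s$, and put $R=\|X_s\|+\bar\sigma$. The iterate moves by at most $W^C\alpha e^{\vartheta W}$ in this window. Since $\beta^{K/4}$ is smaller than every power of $\alpha$, all cells satisfy

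$$\sqrt{v_{u-1,e}}\le W^C(R+\bar\sigma e^{\vartheta W}) \tag{16}$$

in the second half of the window.

Let $a$ be the row of $g_s$ with the largest norm, and let $e$ be a cell in that row. By Lemma 8, some $u$ in the last quarter has $c_u=O(\sqrt W)$. Therefore $\sqrt{v_{u,e}}\ge\exp(-C\sqrt W)(\|g_{u,a}\|+\bar\sigma)$. The stabilizer and the steps before the second half contribute negligibly to $v_{u,e}$. So some $u'$ in the second half satisfies

$$|U_{u',e}|\ge\exp(-C\sqrt W)(\|g_{u,a}\|+\bar\sigma). \tag{17}$$

If $R\ge\bar\sigma e^{4\vartheta W}$, then $\|g_{u,a}\|\ge cR$ by (2). Inequalities (16) and (17) give $\eta_{u',e}U_{u',e}^2\ge\alpha R\exp(-C\sqrt W)$. By (15), $f$ then decreases by at least $\alpha^2$ over the window. This can happen for only $C\alpha^{-2}$ consecutive windows.

Hence some window has $R<\bar\sigma e^{4\vartheta W}$, and we check that its $u'$ is a rest time. The upper bounds follow from (16) and the displacement bound. The lower bound on $\|X_{u'}\|+\sigma$ follows from (17). The lower bounds on the cells follow from $w_{u'}<\vartheta W$ and $h\ge D$. □

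**Lemma 11 (Prescribing one step)** *Let $S_t=\|g_{t,1}\|+\sigma$, and let $\zeta_1,\dots,\zeta_r\in(0,1]$. There is a constant $c_0>0$ such that, given $\mathcal F_{t-1}$, the following hold together with probability at least $c_0\prod_j\zeta_j$:*

- *$c_0\zeta_jS_t\le|U_{t,(1,j)}|\le\zeta_jS_t$ for every $j$;*
- *$|U_{t,(a,j)}|\ge c_0\sigma$ for every $a>1$ and every $j$;*
- *every column of $\Omega_t$ has norm in $[1,1/c_0]$.*

**Proof of Lemma 11.** The bounded support and density of $\Xi_t$ imply that, with probability at least $1/2$, we have $cS_t\le\|G_{t,1}\|\le S_t$ and every other row lies at distance at least $c\sigma$ from the line through $G_{t,1}$. This is trivial when $\sigma=0$. Condition on such a $G_t$.

Decompose $\Omega_t$ into $z$ and $B$ as in Lemma 6, along the direction of $G_{t,1}$. The density of $z$ is bounded below on the unit ball. Hence, with probability at least $c\prod_j\zeta_j$, we have $\sqrt r|z_j|\in[\zeta_j/2,\zeta_j]$ for all $j$. This gives the first property.

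Given such a $z$, the third property has probability bounded below. Also, the inner product of a column of $B$ with a fixed unit vector has bounded conditional density. The second property therefore fails with conditional probability at most $Cc_0$. Choose $c_0$ small. □

**Lemma 12 (A cascade)** *For sufficiently small $\theta$, the conditional probability of leaving $\mathcal B$ within $CW$ steps of a rest time is at least*

$$p=\exp\Big(-\big(\Phi_r(d)+C\sqrt\theta\big)\frac{W^2}{2b}\Big),$$

*where $C$ does not depend on $\theta$.*

**Proof of Lemma 12.** Let $k$ attain $\Phi_r(d)$. Note that $k=r$ if $d=0$, and $k=1$ if $d=1$. If $d>0$, take $\theta\le d/2$. Put

$$y=\frac{W+(k-1)D}k+\sqrt\theta\,W,\qquad\rho=e^{y-D}=\alpha^{-(1-d)/k-\sqrt\theta}.$$

Write $\approx$ for equality up to a factor $e^{C\theta W}$, with $C$ independent of $\theta$. For small $\theta$, $\rho$ dominates every such factor. Call the cells $(1,1),\dots,(1,k)$ *chosen*.

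We impose the event of Lemma 11 at each step, always with $\zeta_j=1$ for $j>k$. Unchosen cells exist only when $d>0$. They keep $\sqrt v\ge\bar\sigma e^{-\theta W}$, so in one step they move the iterate by at most

$$Ce^{\theta W-D}(\|X\|+\sigma)\le Ce^{-\theta W}(\|X\|+\sigma). \tag{18}$$

*Depletion.* At steps $i=1,\dots,N=\lceil y/b\rceil$, take $\zeta_j=e^{-bi-2\theta W}$ for $j\le k$. Before step $i$, each chosen cell has $\sqrt v\ge\bar\sigma e^{-\theta W-bi}$, by (4). Its move is therefore also bounded by the right side of (18). Consequently $\|X\|+\sigma$ changes by a factor $1+o(1)$ during this phase, and $S\approx\bar\sigma$ throughout.

Unrolling the recursion shows that each chosen cell ends with

$$\beta^N\bar\sigma^2e^{-2\theta W}\le v\le C(N+1)\beta^N\bar\sigma^2e^{2\theta W}+\epsilon.$$

Since $\bar\sigma e^{-y}=\alpha/\rho\ge\alpha^{5/2}\ge\sqrt\epsilon$, this gives $\sqrt v\approx\alpha/\rho$. The phase has probability at least $\exp(-ky^2/(2b)-C\theta W^2)$.

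*Amplification.* At the next steps $i=1,\dots,k$, take $\zeta_i=1$ and $\zeta_j=\alpha^5$ for the other $j\le k$. This has probability at least $\alpha^C$. Chosen cells that have not yet been used keep $\sqrt v\approx\alpha/\rho$.

Suppose inductively that $S\approx\|X\|+\sigma\approx\bar\sigma\rho^{i-1}$ before step $i$. Cell $(1,i)$ then moves the first row by $\approx\rho S$. This dominates the current position, the moves in (18), and the moves of the other chosen cells. After the step, $\|X\|\approx\bar\sigma\rho^i$, and the rows other than the first have norm $o(\|X\|)$.

If $i<k$, then $d<1$, and $\|X\|\to0$ for small $\theta$. The second inequality in (2) now gives $\|g_1\|\ge(\mu-o(1))\|X\|$ for the first row $g_1$ of the gradient. This continues the induction. After step $k$, we have $\|X\|\approx\alpha^{-k\sqrt\theta}\to\infty$, so the iterate has left $\mathcal B$. □

#### A.1.3 Escape-Time Proof

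**Upper bound.** Let $J=\lceil W/p\rceil$, and divide time into $2J$ blocks of length $4\lceil\alpha^{-3}\rceil$. For small $\theta$, these blocks end before $N_0$. By (7), each block consists entirely of $A(\theta/5)$-calm times with probability $1-o(1)$. By Markov's inequality, at least $J$ blocks have this property with probability tending to one.

On $\mathcal G$, if there has been no escape, Lemma 10 gives a rest time in the first half of each such block. Now consider all blocks whose first half contains a rest time. The first rest times of these blocks form a sequence of stopping times. By Lemma 12, each is followed by escape within its block with conditional probability at least $p$. The probability of $J$ failures is at most $(1-p)^J\to0$. Hence, with probability tending to one,

$$2bW^{-2}\log T_\alpha\le\Phi_r(d)+C\sqrt\theta+o(1).$$

Let $\theta\to0$.

**Lower bound.** Fix $\lambda\in(1/2,1)$, and let $N_1=\exp(\lambda A(\lambda))\le N_0$. We intersect $\mathcal G$ with three events, each of probability tending to one.

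First, by (7), every $t\le N_1$ is $A(\lambda)$-calm. Lemma 9 and (5) then give $\|\Delta_t\|\le W^C\alpha^{1-\lambda}=o(1)$ for all such $t<T_\alpha$.

Second, each interval of $\lceil\alpha^{-3}\rceil$ times before $N_1$ contains at most $W^3$ times that are not $A(1/4)$-calm. Otherwise the interval contains $\lceil W\rceil$ such times spaced more than $3K$ apart. By (7) and a union bound, this has probability at most

$$N_1\big(2\alpha^{-3}e^{-cW^2}\big)^{W}\to0.$$

At an $A(1/4)$-calm time, $\|\Delta_t\|\le W^C\alpha^{3/4}$. Thus, for $s\le t\le\min(T_\alpha,N_1)$,

$$\sum_{u=s}^{t-1}\|\Delta_u\|^2\le o(1)+(t-s)W^C\alpha^{3/2}. \tag{19}$$

Third, we control $Z_u=\langle g_u,\Delta_u\rangle$ for $u\ge2$. Its conditional mean is $-\Gamma_u$, where

$$\Gamma_u=\frac1r\sum_{e=(a,j)}\eta_{u,e}\|g_{u,a}\|^2.$$

Also $|Z_u|\le\|\Omega_u\|^2M_u$, where $M_u=\sum_e\eta_{u,e}\|g_{u,a}\|(\|g_{u,a}\|+\sigma)$. On the predictable event $E_u=\{u<T_\alpha,\ w_u\le\lambda W\}$, we have $\eta_{u,e}(\|g_{u,a}\|+\sigma)\le\alpha^{1-\lambda}$. Hence $M_u\le C\alpha^{1-\lambda}$ and, by Cauchy–Schwarz, $M_u^2\le C\alpha^{1-\lambda}\Gamma_u$.

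Put $\nu=\alpha^{-(1-\lambda)/2}$. Since $\|\Omega_u\|^2$ has an exponential moment, on $E_u$ we obtain

$$\mathbb E[\exp(\nu Z_u)\mid\mathcal F_{u-1}]\le1-\nu\Gamma_u+C\nu^2M_u^2\le\exp(-\nu\Gamma_u/2).$$

Markov's inequality and a union bound show that, except with probability $N_1^2e^{-\sqrt\nu}\to0$,

$$\sum_{u=s}^{t-1}\mathbf 1_{E_u}(Z_u+\Gamma_u/2)\le\nu^{-1/2}\qquad\text{for all }2\le s\le t\le N_1. \tag{20}$$

Suppose that all these events hold and that $T=T_\alpha\le N_1$. Fix $f_1\in(f(X_1),f_\partial)$, and let $s-1$ be the last time before $T$ at which $f\le f_1$. Since all steps are $o(1)$, we have $f(X_s)\le f_1+o(1)$ and $f(X_T)\ge f_\partial-o(1)$.

For $s\le u<T$, (2) gives $\|g_u\|\ge c$, so $\Gamma_u\ge\alpha W^{-C}$ by (4) and (5). Smoothness, (19) and (20) now yield

$$f(X_T)-f(X_s)\le o(1)+(T-s)\big(W^C\alpha^{3/2}-\alpha W^{-C}\big)\le o(1).$$

This is a contradiction. Therefore $2bW^{-2}\log T_\alpha\ge\lambda^4\varphi$ with probability tending to one. Letting $\lambda\to1$ completes the proof of Theorem 3. □

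### A.2 Proof of Corollary 4

Each row follows (1) with $m=1$ for its own objective. Its noise satisfies Assumption 2 with respect to the full filtration, since a marginal of a bounded density with bounded support is bounded. Theorem 3(a) gives the same limit for each of the $m$ row escape times, and $T_\alpha$ is their minimum. Finally, $\Phi_r(0)=1/r$. □

### A.3 Proof of Proposition 5

**(a) Bounded updates.** In either variant, $\Delta_t=-\alpha P_t\Omega_t^\top$, where

$$\|P_t\|\le C,\qquad\langle P_t,U_t\rangle\ge\frac{c\|U_t\|^2}{1+\max_{u\le t}\|U_u\|}.$$

Choose $\gamma'\in(\max(\gamma,0),2)$ and put $M=\lceil\alpha^{-\gamma'}\rceil$, so that $\alpha\sqrt M\to0$. Let $z_t=U_t/\|g_t\|$, using a fixed direction in place of $g_t$ if it vanishes. By rotational invariance, the $z_t$ are i.i.d.

By Chernoff's inequality, a given window of $M$ steps satisfies

$$\sum\|\Omega_t\|^2\le CM,\qquad\sum\|z_t\|^2\ge cM$$

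except with probability $2e^{-cM}$. With probability tending to one, this holds for every window that starts by time $\exp(\alpha^{-\gamma})$. Before escape, all steps are then $o(1)$, and

$$f(X_{t+1})-f(X_t)\le-c\alpha M^{-1/2}\|g_t\|^2\|z_t\|^2+C\alpha^2\|\Omega_t\|^2.$$

Fix $f_1\in(f(X_1),f_\partial)$. Over a full window spent in $\mathcal B\cap\{f>f_1\}$, the objective changes by at most $-c\alpha\sqrt M+C\alpha^2M<0$. Over a partial window, it increases by at most $C\alpha^2M=o(1)$. It therefore cannot rise from $f_1$ to $f_\partial-o(1)$.

**(b) A large stabilizer.** We have $\langle g_t,\Delta_t\rangle=-\sum_j\eta_{t,j}U_{t,j}^2$. Since $\eta_{t,j}\le\alpha/\sqrt\epsilon$,

$$\|\Delta_t\|^2\le\frac{\alpha\|\Omega_t\|^2}{\sqrt\epsilon}\sum_j\eta_{t,j}U_{t,j}^2.$$

If $L\alpha\|\Omega_t\|^2\le\sqrt\epsilon$, smoothness gives $f\le f(X_t)$ on the whole segment from $X_t$ to $X_{t+1}$. As long as this condition has held at every step, the segment cannot meet $\partial\mathcal B$.

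For orthogonal projectors, $\|\Omega_t\|^2=n$, so the condition always holds when $\alpha$ is small. For Gaussian projectors, it fails with probability at most $C\exp(-2c\sqrt\epsilon/\alpha)$ per step, for some $c>0$. A union bound over $\exp(c\sqrt\epsilon/\alpha)$ steps finishes the proof. □
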